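\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\SetKwInput{Input}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Exp}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

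\title{Hamiltonian Monte Carlo for Gaussian sampling:\\ a short proof without conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers, Gribling and Szil\'agyi showed that Metropolis-adjusted Hamiltonian Monte Carlo (HMC) with long and random integration times samples a $d$-dimensional Gaussian of condition number $\kappa$ using $\sqrt\kappa\,d^{1/4}$ gradient queries, up to logarithmic factors. We give a short, self-contained proof of their theorem.

The conductance analysis is replaced by one elementary inequality: under the stationary distribution of the \emph{unadjusted} chain, an \emph{adjusted} step shrinks the standard deviation of every bounded function by a constant factor, up to a small additive error. The proof allows larger step sizes, does not need laziness, and shows that after the unadjusted warm-up $O(\log(1/\eps))$ adjusted steps give total variation error $\eps$.
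\end{abstract}

\section{Introduction and main result}

Hamiltonian Monte Carlo (HMC) \cite{DKPR87} is among the most widely used Markov chains for sampling in high dimension. It proposes a distant point by numerically integrating Hamiltonian dynamics, and it removes the integration error with a Metropolis filter. The filter is what makes the chain hard to analyze. For a Gaussian target, the chain without the filter can be solved explicitly. With the filter, the coordinates interact, and there are regions in which most proposals are rejected.

We work in the black box model. The target has density proportional to $e^{-f(x)}$, where $f$ is an unknown quadratic on $\R^d$ with condition number at most $\kappa$, and we count queries to $f$ and $\nabla f$. Apers, Gribling and Szil\'agyi \cite{AGS22} studied leapfrog HMC with long and random integration times, run first without and then with the filter. Their main theorem gives a query complexity of $\sqrt\kappa\,d^{1/4}$ times logarithmic factors. We reprove it for the same algorithm, in the following sharper form.

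\begin{theorem*}[informal version of Theorem~\ref{thm:main}]
Let $L=\log(10/\eps)$. Starting from the mean, $O(L+\log d)$ unadjusted HMC steps followed by $O(L)$ Metropolis-adjusted steps give a sample that is $\eps$-close to the Gaussian in total variation distance. The number of gradient evaluations per step is
\[
O\big(\sqrt\kappa\,(d+L)^{1/4}L^{1/4}\big).
\]
\end{theorem*}

The formal statement allows any starting point, and it contains the parameter range of \cite[Thm.~4.12]{AGS22}. The total cost is written there as $\tO(\sqrt\kappa\,d^{1/4}\log(1/\eps))$, with a factor $\sqrt{\log(1/\eps)}$ from the step size absorbed in the notation. Our bound is never larger than the cost of those parameters. Section~\ref{sec:compare} gives the exact comparison.

\subsection{Background and prior work}

The proof in \cite{AGS22} first bounds the mixing time of the unadjusted chain. It then uses the Hanson--Wright inequality to find a set that is typical for both stationary distributions, and compares their densities pointwise on that set. The mixing bound is turned into an $s$-conductance bound for a power of the unadjusted kernel, then for the kernel itself, and then for the adjusted kernel. A warmness estimate and the Lov\'asz--Simonovits theorem \cite{LS93} complete the argument. From that paper we keep the algorithm, the description of leapfrog through a modified Gaussian, and the idea of conditioning on the integration times (Proposition~\ref{prop:point}). None of the later steps is needed.

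Recent works obtain a $\sqrt\kappa$-dependency beyond Gaussians, with correspondingly longer arguments. Mitra, Srinivasan, Wang and Wibisono \cite{MSWW26} treat randomized HMC with exact dynamics. Bou-Rabee \cite{Bou26} treats the adjusted leapfrog chain from a warm start, using entropy contraction, restricted conductance and a weak Poincar\'e inequality. He also obtains $O(\log(1/\eps))$ steps without laziness, but for Gaussians his cost scales as $\sqrt{\kappa d}$. Oberd\"orster \cite{Obe26} reaches $\sqrt\kappa\,d^{1/4}$ for a different chain, adjusted kinetic Langevin with persistent uniforms.

The idea of treating the filter as a perturbation is well established. Eberle \cite{Ebe14} uses it in Wasserstein distance, which requires regularity estimates for the acceptance probability. Bou-Rabee and Oberd\"orster \cite{BO24} couple the chains over an epoch in which no rejection occurs. In our setting such an epoch has length logarithmic in $d$, so this method asks for a smaller step size than \cite{AGS22} does. A spectral gap can also be passed from the proposal to the adjusted chain when the logarithm of the ratio of their stationary densities is bounded, which fails here, or under additional drift conditions; see Kim and Rao \cite{KR26}.

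Our argument combines two known ideas. One is that an $L^2$ contraction survives a small perturbation of the kernel, as in Negrea and Rosenthal \cite{NR21}. The other is to allow an additive error for bounded functions, as in weak Poincar\'e inequalities \cite{RW01,ALPW22}. What we add is the observation that, in $L^2$ of the \emph{unadjusted} stationary distribution, they reduce the analysis of the filter to a few lines.

\subsection{Organization and proof overview}

Let $\hat Q$ and $Q$ be the unadjusted and adjusted kernels, with stationary distributions $\hat\pi$ and $\pi$, and let $\sigma(g)$ be the standard deviation of a function $g$ under $\hat\pi$. In Section~\ref{sec:prelim} we choose coordinates in which leapfrog is a rotation. In Section~\ref{sec:unadjusted} we show that $\hat Q$ mixes quickly and that $\sigma(\hat Qg)\le\frac34\sigma(g)$. In Section~\ref{sec:adjusted} we use that the two kernels differ only on rejection, so that the triangle inequality gives
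\[
\sigma(Qg)\le\tfrac78\,\sigma(g)+\sqrt{\P[\text{energy error}>1/16]}\qquad\text{for }0\le g\le1 .
\]
The probability refers to a single step from $\hat\pi$, and a Gaussian integral shows that it is tiny. Iterating, $Q^K\1_S$ is nearly constant for every set $S$, so its averages under $\hat\pi$ and $\pi$ nearly agree. These averages are the probability of ending in $S$ and $\pi(S)$, respectively.

\section{Problem definition and preliminaries}\label{sec:prelim}

\subsection{Gaussian sampling}

The target is $\pi(x)\propto e^{-f(x)}$ with $f(x)=\frac12x^\top Bx$. We know bounds $0<\alpha\le\beta$ with $\alpha I\preceq B\preceq\beta I$, and we set $\kappa=\beta/\alpha$. A query returns $f(x)$ and $\nabla f(x)=Bx$. Since HMC commutes with translations and rotations, nothing is lost by taking the mean to be zero and $B=\diag(\omega_1^2,\dots,\omega_d^2)$ with $\omega_i>0$.

\subsection{Markov chains on \texorpdfstring{$\R^d$}{Rd}}

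For a Markov kernel $T$, we write $T^K_x$ and $T^K_\mu$ for the distribution after $K$ steps from a point $x$ or a distribution $\mu$. The kernel acts on functions by $Tg(x)=\int g\,\mathrm dT_x$, and its \emph{lazy} version is $(I+T)/2$. We abbreviate $\mu(g)=\int g\,\mathrm d\mu$. All sets and functions are measurable.

The distance $\|\mu-\nu\|_\TV=\sup_S|\mu(S)-\nu(S)|$ is convex, is subadditive on product measures, and does not increase when a kernel is applied. For $m\in\R$ and $u\ge-1$ we have
\begin{equation}\label{eq:tv}
\|\cN(m,1+u)-\cN(0,1)\|_\TV\le|m|+2|u| .
\end{equation}
This is trivial if $|u|\ge1/2$. Otherwise Pinsker's inequality $\|\mu-\nu\|_\TV^2\le\frac12\mathrm{KL}(\mu\|\nu)$ bounds the square of the left side by $\frac14(m^2+u-\log(1+u))\le\frac14(m^2+u^2)$.

\subsection{Leapfrog integrator}

The Hamiltonian is $\cH(x,v)=f(x)+\frac12\|v\|^2$. Throughout, the step size satisfies $0<\delta\le1/\sqrt\beta$. One leapfrog step maps $(x,v)$ to
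\[
x'=x+\delta v-\tfrac{\delta^2}2Bx,\qquad v'=v-\tfrac\delta2(Bx+Bx').
\]
Put $\hat\omega_i=\omega_i\sqrt{1-\delta^2\omega_i^2/4}$ and $z_i=\hat\omega_ix_i$. Substituting shows that the step is a rotation in each coordinate:
\[
\begin{bmatrix}z_i'\\v_i'\end{bmatrix}
=\begin{bmatrix}\cos\varphi_i&\sin\varphi_i\\-\sin\varphi_i&\cos\varphi_i\end{bmatrix}
\begin{bmatrix}z_i\\v_i\end{bmatrix},
\qquad \cos\varphi_i=1-\frac{\delta^2\omega_i^2}2,\quad \sin\varphi_i=\delta\hat\omega_i .
\]
After $n$ steps the position is therefore
\begin{equation}\label{eq:move}
z_i'=c_iz_i+s_iv_i,\qquad c_i=\cos(n\varphi_i),\quad s_i=\sin(n\varphi_i).
\end{equation}

We carry out the analysis in the coordinates $z$, which does not affect total variation distances. Let $\hat\pi=\cN(0,I_d)$ in these coordinates. The density of $\pi$ with respect to $\hat\pi$ is
\begin{equation}\label{eq:w}
w(z)=\prod_{i=1}^d\sqrt{1+a_i}\;e^{-a_iz_i^2/2},
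\qquad\text{where}\quad 0\le a_i:=\frac{\omega_i^2}{\hat\omega_i^2}-1\le a:=\frac{\delta^2\beta}3 .
\end{equation}
We have $\cH=\frac12(\|z\|^2+\|v\|^2)+\frac12\sum_ia_iz_i^2$, and rotations preserve the first term. So the \emph{energy error} of a leapfrog trajectory is
\begin{equation}\label{eq:Delta}
\Delta:=\cH(x',v')-\cH(x,v)=\frac12\sum_{i=1}^da_i\big({z_i'}^2-z_i^2\big)=\log\frac{w(z)}{w(z')} .
\end{equation}

\section{Unadjusted HMC}\label{sec:unadjusted}

As in \cite{AGS22}, the integration time is uniform on $\cT=\{n\delta\mid n\in\N,\ n\delta<10\pi/\sqrt\alpha\}$.

\begin{algorithm}[H]
\caption{\textbf{Markov kernel $\hat Q$} (unadjusted HMC)}\label{alg:unadjusted}
\Input{position $x$, step size $\delta$}
Sample $v\sim\cN(0,I_d)$ and, independently, a uniform time $n\delta\in\cT$\;
Take $n$ leapfrog steps from $(x,v)$ to $(x',v')$, and return $x'$\;
\end{algorithm}

\medskip
We use the randomness of $n$ only through the next lemma. Averaging $\cos^2$ in this way is standard for randomized HMC; see \cite{BS17} and \cite[Sec.~2.3]{Bou26}.

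\begin{lemma}\label{lem:cos}
For every $i$ we have $\Exp|c_i|\le3/4$.
\end{lemma}
\begin{proof}
The number $n$ is uniform on $N\ge30/(\delta\sqrt\alpha)$ consecutive integers, and $\sin\varphi_i=\delta\hat\omega_i\ge\delta\sqrt\alpha/2$. Summing a geometric series gives $|\Exp e^{2\mathbf in\varphi_i}|\le1/(N\sin\varphi_i)\le1/15$. Hence
\[
(\Exp|c_i|)^2\le\Exp c_i^2=\tfrac12+\tfrac12\Exp\cos(2n\varphi_i)\le\tfrac12+\tfrac1{30}<\tfrac9{16}.\qedhere
\]
\end{proof}

This has two consequences. The first is mixing from any point.

\begin{proposition}\label{prop:point}
For every $x\in\R^d$ and $K\ge0$ we have $\|\hat Q^K_x-\hat\pi\|_\TV\le d\,(\sqrt\beta\|x\|_\infty+2)\,(3/4)^K$.
\end{proposition}
\begin{proof}
Condition on the $K$ integration times. By \eqref{eq:move} and induction, the final coordinates are independent with distributions $\cN(r_iz_i,1-r_i^2)$, where $z_i=\hat\omega_ix_i$ and $r_i$ is the product of the $K$ values of $c_i$. By \eqref{eq:tv}, this product measure is within $\sum_i|r_i|(|z_i|+2)$ of $\hat\pi$. Now average over the times, using $\Exp|r_i|\le(3/4)^K$ and $|z_i|\le\sqrt\beta\|x\|_\infty$.
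\end{proof}

From here on, let $Z\sim\hat\pi$ and let $Z'$ be the result of one step of $\hat Q$ from $Z$. Given $n$, the pairs $(Z_i,Z_i')$ are independent centered Gaussian vectors with unit variances and covariance $c_i$. In particular $(Z,Z')$ has the same distribution as $(Z',Z)$, and $Z'\sim\hat\pi$. We write $\|Y\|_2=(\Exp Y^2)^{1/2}$ for a real random variable $Y$, and define the seminorm
\[
\sigma(g)=\|g(Z)-\hat\pi(g)\|_2\le\|g(Z)\|_2 .
\]
The second consequence of Lemma~\ref{lem:cos} is that $\hat Q$ contracts $\sigma$. We use two classical facts about the normalized Hermite polynomials, defined by $e^{uy-u^2/2}=\sum_{k\ge0}h_k(y)u^k/\sqrt{k!}$; see, e.g., \cite{Jan97}. The products $h_{\mathbf k}(z)=\prod_ih_{k_i}(z_i)$ form an orthonormal basis of $L^2(\hat\pi)$, with $h_{\mathbf 0}=1$. Moreover, averaging the generating function gives Mehler's formula
\[
\Exp_{v\sim\cN(0,1)}\,h_k(cy+sv)=c^kh_k(y)\qquad\text{whenever }c^2+s^2=1 .
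\]

\begin{proposition}\label{prop:gap}
For every $g\in L^2(\hat\pi)$ we have $\sigma(\hat Qg)\le\frac34\sigma(g)$.
\end{proposition}
\begin{proof}
Since $\hat\pi$ is stationary, $\hat Q$ is a bounded operator on $L^2(\hat\pi)$. By \eqref{eq:move} and Mehler's formula, $h_{\mathbf k}$ is an eigenfunction with eigenvalue $\Exp\prod_ic_i^{k_i}$. If some $k_j\ge1$, this has absolute value at most $\Exp|c_j|\le3/4$. The claim follows because $\sigma(g)^2$ is the sum of the squared coefficients of $g$ over $\mathbf k\ne\mathbf 0$.
\end{proof}

\section{Metropolis-adjusted HMC}\label{sec:adjusted}

We now add the filter.

\begin{algorithm}[H]
\caption{\textbf{Markov kernel $Q$} (adjusted HMC)}
\Input{position $x$, step size $\delta$}
Run Algorithm~\ref{alg:unadjusted} to obtain $x'$ and the energy error $\Delta$\;
Return $x'$ with probability $A=\min\{1,e^{-\Delta}\}$, and otherwise return $x$\;
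\end{algorithm}

\medskip
Below, $\Delta$ and $A$ always refer to the move from $Z$ to $Z'$. For bounded $g$ the two algorithms then read
\begin{equation}\label{eq:kernels}
\hat Qg(Z)=\Exp[\,g(Z')\mid Z\,],\qquad Qg(Z)=\Exp[\,Ag(Z')+(1-A)g(Z)\mid Z\,].
\end{equation}
The target $\pi$ is stationary for $Q$. Indeed, $w(Z)A=\min\{w(Z),w(Z')\}$ by \eqref{eq:Delta}, so exchanging $Z$ and $Z'$ shows that
\[
\pi(Qg)-\pi(g)=\Exp\big[\min\{w(Z),w(Z')\}\,(g(Z')-g(Z))\big]=0 .
\]

\subsection{Concentration of the energy error}

The following lemma is the source of the factor $d^{1/4}$.

\begin{lemma}\label{lem:energy}
Let $L\ge1$ and suppose that
\begin{equation}\label{eq:delta}
\delta\le\frac1{4\sqrt\beta\,\big(L(d+2L)\big)^{1/4}} .
\end{equation}
Then $\P[\Delta>1/16]\le e^{-2L}$ and $\sigma(w)\le1$.
\end{lemma}
\begin{proof}
Set $\lambda=48L$. Then \eqref{eq:delta} says that $\lambda^2a^2\le L/(d+2L)$, so $\lambda^2a^2\le1/2$ and $d\lambda^2a^2\le L$.

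Given $n$, the Gaussians $Z_i'-Z_i$ and $Z_i'+Z_i$ are uncorrelated, hence independent, with variances $2(1-c_i)$ and $2(1+c_i)$. By \eqref{eq:Delta}, $\Delta$ is then distributed as $\sum_ia_i|s_i|G_iG_i'$ with independent standard Gaussians $G_i,G_i'$. For $\theta^2\le1/2$ we have $\Exp e^{\theta G_iG_i'}=\Exp e^{\theta^2G_i^2/2}=(1-\theta^2)^{-1/2}\le e^{\theta^2}$. Markov's inequality gives
\[
\P[\Delta>1/16]\le e^{-\lambda/16}\,\Exp e^{\lambda\Delta}\le e^{-3L+d\lambda^2a^2}\le e^{-2L}.
\]
For the second claim, integrate the square of \eqref{eq:w} and use $da^2\le L/\lambda^2\le1$:
\[
1+\sigma(w)^2=\hat\pi(w^2)=\prod_i\frac{1+a_i}{\sqrt{1+2a_i}}\le\prod_i\sqrt{1+a_i^2}\le e^{da^2/2}\le2 .\qedhere
\]
\end{proof}

\subsection{Contraction of the adjusted HMC chain}

The next lemma replaces the conductance analysis. Note that $\sigma$ is still taken under $\hat\pi$, although $\hat\pi$ is not stationary for $Q$.

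\begin{lemma}\label{lem:contract}
For every $g:\R^d\to[0,1]$ we have $\sigma(Qg)\le\frac78\sigma(g)+\sqrt{\P[\Delta>1/16]}$.
\end{lemma}
\begin{proof}
The rejection probability satisfies $0\le1-A\le\frac1{16}+\1\{\Delta>\frac1{16}\}$. The difference $D=g(Z)-g(Z')$ satisfies $|D|\le1$, and $\|D\|_2\le2\sigma(g)$ because both $Z$ and $Z'$ have distribution $\hat\pi$. By \eqref{eq:kernels} we have $(Qg-\hat Qg)(Z)=\Exp[(1-A)D\mid Z]$, so Jensen's inequality gives
\[
\sigma(Qg-\hat Qg)\le\|(1-A)D\|_2\le\tfrac18\sigma(g)+\sqrt{\P[\Delta>1/16]} .
\]
Add the bound $\sigma(\hat Qg)\le\frac34\sigma(g)$ of Proposition~\ref{prop:gap}.
\end{proof}

\subsection{Mixing time of adjusted HMC}

Iterating the lemma bounds the mixing time from $\hat\pi$.

\begin{theorem}[Adjusted HMC started from $\hat\pi$]\label{thm:warm}
Let $L\ge1$, let $\delta$ satisfy \eqref{eq:delta}, and let $T$ be either $Q$ or its lazy version. Then for every $K\ge0$,
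\[
\|T^K_{\hat\pi}-\pi\|_\TV\le e^{-K/16}+8e^{-L}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:energy} and~\ref{lem:contract}, every $g:\R^d\to[0,1]$ satisfies
\[
\sigma(Tg)\le\rho\,\sigma(g)+(1-\rho)\,8e^{-L},
\]
with $\rho=7/8$ for $Q$ and hence $\rho=15/16$ for $(I+Q)/2$. Fix a set $S$. The functions $g_k=T^k\1_S$ take values in $[0,1]$, so induction gives $\sigma(g_K)\le\rho^K+8e^{-L}$. We have $\hat\pi(g_K)=T^K_{\hat\pi}(S)$ by definition, and $\pi(g_K)=\pi(S)$ by stationarity. Since $\hat\pi(w)=1$, the Cauchy--Schwarz inequality yields
\[
|\pi(S)-T^K_{\hat\pi}(S)|=|\Cov_{\hat\pi}(w,g_K)|\le\sigma(w)\,\sigma(g_K)\le e^{-K/16}+8e^{-L}.\qedhere
\]
\end{proof}

The main theorem follows by first running the unadjusted chain. We write $(T^K\circ\hat Q^{K_0})_x$ for the distribution after $K_0$ steps of $\hat Q$ from $x$, followed by $K$ steps of $T$ with the same step size.

\begin{theorem}[Metropolis-adjusted HMC]\label{thm:main}
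Let $0<\eps<1$ and $L=\log(10/\eps)$, and let $T$ be either $Q$ or its lazy version. For every $x\in\R^d$, if
\[
K\ge16L,\qquad K_0\ge4\log\frac{10d(\sqrt\beta\|x\|_\infty+2)}\eps,\qquad 0<\delta\le\frac1{4\sqrt\beta\,(L(d+2L))^{1/4}},
\]
then
\[
\|(T^K\circ\hat Q^{K_0})_x-\pi\|_\TV\le\eps .
\]
A sample costs $O\big((K+K_0)/(\delta\sqrt\alpha)\big)$ gradient evaluations. For the smallest admissible $K,K_0$ and the largest admissible $\delta$, this is
\begin{equation}\label{eq:cost}
O\left(\sqrt\kappa\,(d+L)^{1/4}L^{1/4}\,\log\frac{d(\sqrt\beta\|x\|_\infty+2)}\eps\right).
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:point}, the inequality $3/4\le e^{-1/4}$ and Theorem~\ref{thm:warm},
\[
\|(T^K\circ\hat Q^{K_0})_x-\pi\|_\TV\le\|\hat Q^{K_0}_x-\hat\pi\|_\TV+\|T^K_{\hat\pi}-\pi\|_\TV\le\frac\eps{10}+\frac\eps{10}+\frac{8\eps}{10}.
\]
A step of either chain queries at most $n+1\le1+10\pi/(\delta\sqrt\alpha)$ points.
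\end{proof}

\subsection{Comparison with the original statement}\label{sec:compare}

Theorem~4.12 of \cite{AGS22} asserts the same total variation bound for the lazy chain and small $\eps$, provided that
\begin{equation}\label{eq:ags}
K\ge C'\log\!\big(d\kappa\log\tfrac1\eps\big)\log\tfrac1\eps,\qquad
K_0\ge C_0'\log\frac{d\kappa(\sqrt\alpha\|x\|_\infty+1)}\eps,\qquad
\delta\le\frac{C''}{\sqrt{\beta\log(1/s)}\,d^{1/4}},
\end{equation}
where $s=\eps/12$ and $C',C_0',C''$ are suitable constants. Let $\eps\le1/16$.\footnote{The smallness hypothesis in \cite{AGS22} is $\eps<C/\log(d\kappa)$ for a sufficiently small constant $C$, which implies $\eps\le1/16$ whenever $d\kappa\ge2$. We read it as including this bound in the degenerate case $d=1$, $\kappa<2$ as well.} Then $\log\log(1/\eps)\ge1$ and $L\le2\log(1/\eps)$. We also have
\[
\sqrt\beta\|x\|_\infty+2\le2\kappa(\sqrt\alpha\|x\|_\infty+1)\qquad\text{and}\qquad L(d+2L)\le3d\log^2(1/s).
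\]
Hence \eqref{eq:ags} with $C'=32$, $C_0'=12$ and $C''=1/6$ implies the hypotheses of Theorem~\ref{thm:main}, and the original theorem follows, with the same algorithm and the same cost.

\begin{remark}[The power of $\log(1/\eps)$]
Any parameters satisfying \eqref{eq:ags} cost $\Omega(\sqrt\kappa\,d^{1/4}L^{3/2})$ queries on average. The expression $\tO(\sqrt\kappa\,d^{1/4}\log(1/\eps))$ in \cite{AGS22} must therefore be read as absorbing a factor $\sqrt L$. Our bound \eqref{eq:cost} lowers the exponent $3/2$ to $5/4$ when $L\le d$. Neither proof gives exponent $1$ for this chain.

If one only wants a sampler with exponent exactly $1$, it follows from Proposition~\ref{prop:point} by correcting the bias directly. Run $\hat Q$ with $\delta=1/\sqrt\beta$ until it is $\eps/2$-close to $\hat\pi$. Then use $m$ queries to multiply the position by $p(\delta^2B/4)$, where $p$ is the degree-$m$ Taylor polynomial of $\sqrt{1-b}$ at $0$. The nonconstant coefficients of the Taylor series are negative and sum to $-1$. So for $0\le b\le1/4$ we have $0\le p(b)-\sqrt{1-b}\le b^{m+1}$ and $p(b)\le1$, and thus $|p(b)^2/(1-b)-1|\le4^{-m}$. By \eqref{eq:tv}, the image of $\hat\pi$ is within $2d\,4^{-m}$ of $\pi$. Taking $m=\lceil\log_4(4d/\eps)\rceil$ gives error $\eps$ with $O\big(\sqrt\kappa\log(d(\sqrt\beta\|x\|_\infty+2)/\eps)\big)$ queries. This sampler has no Metropolis filter, and a bound of this order is already known by polynomial approximation \cite[App.~B]{CDL23}.
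\end{remark}

\section{Conclusions and open questions}

We derived the mixing theorem of \cite{AGS22} from a geometric series, the Hermite basis, two Gaussian integrals and the triangle inequality in $L^2(\hat\pi)$. Because the adjusted kernel is applied to bounded functions, we never had to control which regions the adjusted chain visits.

Two questions remain. The first is whether the factor $L^{1/4}$ in \eqref{eq:cost} is necessary for this chain. The second concerns other targets. Lemma~\ref{lem:contract} and Theorem~\ref{thm:warm} use Gaussianity only through three estimates: an $L^2$ contraction for the unadjusted chain, a tail bound on its energy error in stationarity, and a bound on $\sigma(w)$. Proving these for a class of logconcave distributions at step size about $\beta^{-1/2}d^{-1/4}$ would extend Theorem~\ref{thm:warm} to that class. The obstacle is that $\hat\pi$ is then no longer explicit.

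\begin{thebibliography}{MSWW26}

\bibitem[AGS22]{AGS22}
S.~Apers, S.~Gribling and D.~Szil\'agyi.
Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps.
arXiv:2209.12771, 2022. Journal version: \emph{J.~Mach.~Learn.~Res.} 25(348):1--30, 2024. Statements and numbering are quoted from the 2022 version.

\bibitem[ALPW22]{ALPW22}
C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang.
Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC.
\emph{Ann.~Statist.} 50, 2022. arXiv:2112.05605.

\bibitem[BO24]{BO24}
N.~Bou-Rabee and S.~Oberd\"orster.
Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime.
\emph{Electron.~J.~Probab.} 29, 2024. arXiv:2308.04634.

\bibitem[Bou26]{Bou26}
N.~Bou-Rabee.
Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo.
arXiv:2611.32322, 2026.

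\bibitem[BS17]{BS17}
N.~Bou-Rabee and J.~M.~Sanz-Serna.
Randomized Hamiltonian Monte Carlo.
\emph{Ann.~Appl.~Probab.} 27, 2017.

\bibitem[CDL+23]{CDL23}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan.
Query lower bounds for log-concave sampling.
arXiv:2304.02599, 2023.

\bibitem[DKPR87]{DKPR87}
S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton and D.~Roweth.
Hybrid Monte Carlo.
\emph{Phys.~Lett.~B} 195, 1987.

\bibitem[Ebe14]{Ebe14}
A.~Eberle.
Error bounds for Metropolis--Hastings algorithms applied to perturbations of Gaussian measures in high dimensions.
\emph{Ann.~Appl.~Probab.} 24, 2014.

\bibitem[Jan97]{Jan97}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem[KR26]{KR26}
M.~Kim and V.~Rao.
Spectral gap inheritance for Metropolis--Hastings with reversible proposals.
arXiv:2611.02381, 2026.

\bibitem[LS93]{LS93}
L.~Lov\'asz and M.~Simonovits.
Random walks in a convex body and an improved volume algorithm.
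\emph{Random Structures \& Algorithms} 4, 1993.

\bibitem[MSWW26]{MSWW26}
S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono.
Accelerated mixing time of randomized Hamiltonian Monte Carlo.
arXiv:2607.12902, 2026.

\bibitem[NR21]{NR21}
J.~Negrea and J.~S.~Rosenthal.
Approximations of geometrically ergodic reversible Markov chains.
\emph{Adv.~Appl.~Probab.} 53, 2021. arXiv:1702.07441.

\bibitem[Obe26]{Obe26}
S.~Oberd\"orster.
High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo.
arXiv:2611.21305, 2026.

\bibitem[RW01]{RW01}
M.~R\"ockner and F.-Y.~Wang.
Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups.
\emph{J.~Funct.~Anal.} 185, 2001.

\end{thebibliography}

\end{document}
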